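\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Br}{\operatorname{Br}}
\newcommand{\Rm}{\operatorname{Rm}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Euclidean Regret Rates from One Subgradient per Round for Distributed Online Optimization on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online optimization of Lipschitz geodesically convex (g-convex) losses on a Hadamard manifold, with one subgradient as the only feedback in each round. The standard regret bound is $O(\sqrt{\zeta T})$, where $\zeta$ grows with the curvature. Existing methods that remove $\zeta$ require either horospherical convexity or access to the whole loss function. We show that neither is needed for a curvature-independent leading term. On every Hadamard manifold, a randomized algorithm has expected regret $O(\sqrt T)$, with an absolute constant, plus an additive term that is polynomial in the dimension, the curvature parameters and $\log T$. The leading constant can be brought arbitrarily close to the optimal Euclidean one. Randomization is necessary: every deterministic algorithm has regret $\Omega(\sqrt{\zeta T})$ in the hyperbolic plane for all $T\ge\zeta$. Over a network, the leading term matches the Euclidean lower bound in the spectral gap up to a logarithmic factor. The general algorithm is explicit but not computationally efficient. For smooth g-convex losses, we show that ordinary distributed gradient descent already has a curvature-independent leading term.
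\end{abstract}

\section{Introduction}

Covariance matrices, hierarchical embeddings and other objects in estimation and learning are naturally modeled as points of a nonpositively curved manifold. Many of the associated objectives are convex along geodesics, which allows first-order methods to be analyzed globally \cite{bacak,zhangsra}. When data arrive over time and at different locations, one is led to an online problem in which networked agents commit to decisions before seeing their losses and are judged by their regret \cite{wang,chensun,cai}.

In Euclidean space, one subgradient per round suffices for regret $LD\sqrt T$, where $L$ is the Lipschitz constant and $D$ is the diameter of the domain \cite{zinkevich}. If the sectional curvature lies in $[-\kappa,0]$, Riemannian online gradient descent (R-OGD) guarantees $O(LD\sqrt{\zeta T})$, with $\zeta=\sqrt\kappa D\coth(\sqrt\kappa D)$ \cite{wang}. Two ways of removing $\zeta$ are known. One restricts the losses to be horospherically convex (h-convex) \cite{sahinoglu,cai}, a property that is not preserved under addition \cite{critkim}. The other strengthens the feedback, so that the learner can solve a minimization problem involving the loss itself \cite{roux,hu}. This leaves the basic question open: \emph{for general g-convex losses and a single subgradient per round, must curvature multiply the regret?}

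We show that the answer is yes for deterministic learners and no for randomized ones. Our starting point is an inequality that lets a subgradient observed at one point serve at a nearby point, at a price proportional to how much the loss bends between them. For smooth losses this price is of lower order. For nonsmooth losses we offset it by occasionally probing at the Fr\'echet means of slightly tilted distributions over comparators, which earns a Jensen gap whenever the loss bends. The paper makes four contributions.

\begin{itemize}
\item \textbf{Euclidean leading term for all g-convex losses.} On a domain of circumradius $R$, our algorithm has expected regret at most $L(R+10\varepsilon D)\sqrt T$ plus a term polynomial in $1/\varepsilon$, the dimension, the curvature parameters and $\log T$ (Theorem~\ref{thm:main}). To our knowledge, this is the first bound for general g-convex losses under subgradient feedback whose leading term does not depend on curvature. It is a statement about regret only, since the running time is exponential in the dimension and in $\zeta$.
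\item \textbf{Nearly optimal network dependence.} With $n$ agents and spectral gap $\rho$, the leading term is $O(LD\rho^{-1/4}\sqrt{T\log(2n)})$, and each message is one point or one tangent vector (Theorem~\ref{thm:network}).
\item \textbf{Smooth losses need no new algorithm.} The distributed gradient method that Cai, Sahinoglu and Shahrampour \cite{cai} analyze for h-convex losses has a curvature-independent leading term for all smooth g-convex losses. Its additive term is independent of the dimension and the horizon (Theorem~\ref{thm:smooth}).
\item \textbf{Lower bounds.} In the hyperbolic plane, deterministic learners have regret $\Omega(LD\sqrt{\zeta T})$ for all $T\ge\zeta$, and randomized learners cannot avoid an additive term that grows with $\zeta$ (Theorem~\ref{thm:lower}). Randomization therefore improves the asymptotic minimax regret by a factor of order $\sqrt\zeta$.
\end{itemize}

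\subsection{Literature Review}

\noindent\textbf{Curvature in Riemannian Online Optimization.}
Wang et al.\ \cite{wang} prove the $O(\sqrt{\zeta T})$ bound for R-OGD and an $\Omega(\sqrt T)$ lower bound; see \cite{wangshi} for a survey. Curvature-free regret is obtained from implicit updates in \cite{roux} and from h-convexity in \cite{sahinoglu}. As reported in \cite{hu}, Fukushima et al.\ show that $\sqrt\zeta$ is intrinsic to R-OGD and remove it under full information. For offline Lipschitz minimization, Criscitiello \cite{crit} and Wu et al.\ \cite{wu} prove that curvature multiplies the dimension-free oracle complexity, confirming a conjecture of \cite{cb23}. The bound in \cite{crit} concerns deterministic methods in a dimension proportional to the number of queries, so it is consistent with our upper bound.

Exponential weights combined with Fr\'echet means were studied by Paris \cite{paris} under full information. Our weights carry an additional squared-distance term, which keeps the metric entropy of the domain out of the leading term. Our probes weight an observation differently for different comparators, an idea related to the kernel estimators of Bubeck, Lee and Eldan \cite{bubeck} for Euclidean bandits. Our lower bounds adapt the volume argument of Hamilton and Moitra \cite{hm} and two constructions of Criscitiello and Boumal \cite{cb22,cb23}.

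\noindent\textbf{Decentralized Riemannian Online Optimization.}
Chen and Sun \cite{chensun} analyze Fr\'echet-mean consensus and obtain curvature-dependent regret for g-convex losses. Cai et al.\ \cite{cai}, whose work motivates ours, remove the curvature for h-convex losses. Hu, Qiu and Xu \cite{hu} remove it for g-convex losses and nearly match the Euclidean network lower bound of Wan et al.\ \cite{wan}. Their agents observe entire loss functions and, in the nearly optimal algorithm, also transmit functions. We reach the same leading term from subgradients alone.

\section{Preliminaries}

Let $\M$ be a Hadamard manifold of dimension $m$, with distance $d$, exponential map $\Exp$, logarithm $\Log$ and curvature tensor $\Rm$. Parallel transport from $y$ to $x$ along the joining geodesic is denoted by $\Gamma_y^x$. For $u\in\M$, put $h_u:=\frac12d^2(\cdot,u)$. Its gradient at $x$ is $-\Log_xu$, and we write $A_u(x)$ for its Hessian. Norms of tensors are operator norms. The letters $C,c$ denote positive absolute constants whose values may change between occurrences.

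\subsection{Problem Formulation}

There are $n$ agents on the vertices of a graph. In round $t\in[T]$, agent $i$ plays a point $x_{i,t}$ of a set $\X\subseteq\M$ and observes one subgradient of its loss $f_{i,t}$ at that point. It then exchanges one message with each neighbor. With $f_t:=\frac1n\sum_if_{i,t}$, the static regret is
\begin{equation}
\Reg(T):=\frac1n\sum_{i=1}^n\sum_{t=1}^Tf_t(x_{i,t})-\min_{x\in\X}\sum_{t=1}^Tf_t(x).
\end{equation}
We write $x^*$ for a minimizer and drop the index $i$ when $n=1$.

\subsection{Assumptions}

\begin{assumption}[Geometry]\label{as:geo}
The set $\X$ is compact and g-convex, with diameter $D>0$. On $\X^+:=\{x:d(x,\X)\le D\}$, the sectional curvature is at least $-\kappa$ and $\|\nabla\Rm\|\le\kappa'$.
\end{assumption}

The set $\X^+$ is compact and g-convex, so finite $\kappa,\kappa'\ge0$ exist on every Hadamard manifold. On symmetric spaces, including hyperbolic space and the positive-definite matrices, $\kappa'=0$. Let $R\in[D/2,D]$ be the radius of the smallest ball containing $\X$, and define
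\begin{equation}\label{eq:consts}
\zeta:=\sqrt\kappa D\coth(\sqrt\kappa D),\qquad
\Lambda:=\zeta^3+\kappa'D^3,\qquad
H:=m\big(2\zeta+\log(3T)\big),
\end{equation}
with $\zeta=1$ if $\kappa=0$. Note that $\zeta\ge1$ and $\kappa D^2\le\zeta^2$.

\begin{assumption}[Local losses]\label{as:loss}
Each $f_{i,t}$ is g-convex on $\X$. At $x\in\X$, its oracle returns $g\in T_x\M$ with $\|g\|\le L$ and $f_{i,t}(y)\ge f_{i,t}(x)+\ip{g}{\Log_xy}$ for all $y\in\X$. The losses and their oracles are fixed before play begins.
\end{assumption}

In particular, the losses are $L$-Lipschitz on $\X$.

\begin{assumption}[Network]\label{as:net}
The graph supports a symmetric doubly stochastic matrix $W=(w_{ij})$ whose second-largest singular value is $\sigma<1$. We set $\rho:=1-\sigma$, with $\sigma=0$ when $n=1$.
\end{assumption}

\subsection{Auxiliary Geometric Lemmas}

For a finitely supported probability measure $\pi$, let $\E_\pi$ denote the average over $u\sim\pi$, and let $b(\pi):=\argmin_x\E_\pi h_u(x)$ be the Fr\'echet mean. The first two lemmas are standard.

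\begin{lemma}[Fr\'echet means \cite{sturm,bacak}]\label{lem:mean}
The point $b(\pi)$ is the unique $y$ with $\E_\pi\Log_yu=0$. It belongs to every closed g-convex set containing the support of $\pi$, and $f(b(\pi))\le\E_\pi f(u)$ for every continuous g-convex $f$ on such a set. Since $\E_\pi h_u$ is $1$-strongly g-convex, $d(x,b(\pi))\le\|\E_\pi\Log_xu\|$ for every $x$.
\end{lemma}

\begin{lemma}[Hessian comparison]\label{lem:hess}
For $x,u\in\X^+$ and $s=\sqrt\kappa\,d(x,u)$, we have $I\preceq A_u(x)\preceq s\coth(s)I$. Thus, for $u\in\X$, $\|A_u\|\le\zeta$ on $\X$ and $\|A_u\|\le2\zeta$ on $\X^+$. Moreover, for $x,y,u\in\X^+$ and $v=\Log_xy$,
\begin{equation}\label{eq:first}
\|\Gamma_y^x\Log_yu-\Log_xu+v\|\le\tfrac\kappa3\max\{d(x,u),d(y,u)\}^2\,\|v\|.
\end{equation}
\end{lemma}

\begin{proof}
The first claim is the Hessian comparison theorem \cite{petersen}. Integrating the Hessian along the segment from $x$ to $y$ gives
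\begin{equation}\label{eq:integral}
\Gamma_y^x\Log_yu=\Log_xu-\bar Av,
\end{equation}
where $\bar A$ is the average of $A_u$ over the segment, transported to $x$. Now use $s\coth s\le1+s^2/3$ and the g-convexity of $d(\cdot,u)$.
\end{proof}

We also need a bound on the third derivative of $h_u$. Related estimates appear in \cite{lezcano,hnw}. We include a proof because the polynomial dependence on $\zeta$ matters here.

\begin{lemma}[Second-order expansions]\label{lem:second}
Let $x,u\in\X$ and $y=\Exp_xv$ with $\|v\|\le D$. Then
\begin{align}
\|\Gamma_y^x\Log_yu-\Log_xu+A_u(x)v\|&\le C\Lambda\|v\|^2/D,\label{eq:second}\\
h_u(y)-h_u(x)&\le-\ip{v}{\Log_xu}+\tfrac12\ip{v}{A_u(x)v}+C\Lambda\|v\|^3/D.\label{eq:third}
\end{align}
\end{lemma}

\begin{proof}
Rescale so that $D=1$. By \eqref{eq:integral} and Taylor's formula, it suffices to show that $\|\nabla A_u\|\le C\Lambda$ on $\X^+$.

Let $z(s)$ be a unit-speed geodesic with $z(0)\in\X^+$, and let $E(s)$ be a unit parallel field along it. Let $\gamma_s:[0,1]\to\M$ be the geodesic from $u$ to $z(s)$, and let $J$ be the Jacobi field along $\gamma_s$ with $J(0)=0$ and $J(1)=E(s)$. Primes denote covariant derivatives along $\gamma_s$, and all estimates are taken at $s=0$. We have $tJ'(t)=A_u(\gamma_s(t))J(t)$, and $\|J(t)\|\le t$ because $\|J\|$ is convex. Hence $\|J\|\le1$ and $\|J'\|\le2\zeta$. The Jacobi field $V:=\partial_s\gamma_s$ satisfies the same bounds. Also $\|\gamma'\|\le2$ and, by polarization, $\|\Rm\|\le C\kappa$.

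Put $Y:=\nabla_sJ$, so that $Y(0)=Y(1)=0$. Differentiating $J''+\Rm(J,\gamma')\gamma'=0$ in $s$ gives $Y''+\Rm(Y,\gamma')\gamma'=-F$, where
\begin{align*}
F={}&(\nabla_{\gamma'}\Rm)(V,\gamma')J+(\nabla_V\Rm)(J,\gamma')\gamma'+\Rm(V',\gamma')J\\
&+2\Rm(V,\gamma')J'+\Rm(J,V')\gamma'+\Rm(J,\gamma')V'.
\end{align*}
Thus $\|F\|\le C(\kappa'+\kappa\zeta)\le C\Lambda$. Wherever $Y\ne0$, nonpositive curvature gives $\|Y\|''\ge\ip{Y''}{Y}/\|Y\|\ge-C\Lambda$. The maximum principle on each such interval yields $\|Y(t)\|\le C\Lambda t(1-t)$, and so $\|Y'(1)\|\le C\Lambda$. Finally, $(\nabla_{\dot z}A_u)E=\nabla_sJ'(1)=Y'(1)+\Rm(V,\gamma')J|_{t=1}$, which has norm at most $C\Lambda$.
\end{proof}

The next lemma underlies all our upper bounds. Implicit updates avoid curvature because they use a subgradient at the \emph{next} iterate. The lemma gives the price of using the current subgradient there instead. For a subgradient $g$ of $f$ at $x$, define the Bregman divergence
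\[
\Br(y):=f(y)-f(x)-\ip{g}{\Log_xy}\ge0.
\]

\begin{lemma}[Moving a subgradient]\label{lem:move}
Let $\mathcal K\in\{\X,\X^+\}$, let $f$ be g-convex on $\mathcal K$, and let $g$ be a subgradient of $f$ on $\mathcal K$ at $x\in\X$ with $\|g\|\le L$. Let $\alpha\in(0,1]$ and $y=\Exp_xv\in\mathcal K$ with $\|v\|\le\alpha D$. Then, for every $u\in\X$,
\begin{equation}\label{eq:move}
f(u)-f(x)\ge\ip{g}{v+\Gamma_y^x\Log_yu}-\frac{\Br(y)}{\alpha}-\frac43\zeta^2\alpha L\|v\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $z:=\Exp_y(\alpha\Log_yu)\in\mathcal K$. We have $d(y,z)\le\alpha(D+\|v\|)\le2\alpha D$ and $d(x,z)\le(1-\alpha)\|v\|+\alpha D\le2\alpha D$. Applying \eqref{eq:first} with $z$ in place of $u$ gives
\[
\|\Log_xz-v-\alpha\Gamma_y^x\Log_yu\|\le\tfrac43\zeta^2\alpha^2\|v\|.
\]
Convexity along the segment from $y$ to $u$, followed by the subgradient inequality at $x$, therefore yields
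\[
(1-\alpha)f(y)+\alpha f(u)\ge f(z)\ge f(x)+\ip{g}{v+\alpha\Gamma_y^x\Log_yu}-\tfrac43\zeta^2\alpha^2L\|v\|.
\]
Substitute $f(y)=f(x)+\ip gv+\Br(y)$ and divide by $\alpha$.
\end{proof}

\section{Algorithm and Main Results}

\subsection{Exponential Weights with Tilted Probes}

We first treat a single agent. Dividing distances by $D$ and losses by $LD$ leaves \eqref{eq:consts} unchanged. We therefore take $L=D=1$ in the algorithm and its analysis.

Let $U$ be a maximal $(1/T)$-separated subset of $\X$. The open balls of radius $1/(2T)$ around its points are disjoint. They lie in $\X^+$, within distance $3/2$ of any fixed point of $\X$. By volume comparison \cite{petersen}, each ball has at least its Euclidean volume, while their union has volume at most $e^{3\sqrt\kappa m/2}$ times that of a Euclidean ball of radius $3/2$. Hence $\log|U|\le H$.

For $\varepsilon\in(0,1]$, set
\begin{equation}\label{eq:params}
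\eta:=\frac{R}{\sqrt T},\qquad
\lambda:=\frac{H}{\varepsilon\sqrt T},\qquad
p:=\frac{\varepsilon^2}{H},\qquad
\alpha:=\frac{\sqrt p}{\zeta^2},\qquad
r:=\frac{2m\lambda}{p\alpha}.
\end{equation}
If $r>1$, the horizon is short and the learner runs R-OGD with step size $1/\sqrt{2\zeta T}$. If $r\le1$, it runs Algorithm~\ref{alg:main}. We assume $r\le1$ until Section~\ref{sec:main}. Then
\[
p<\tfrac13,\qquad \zeta\alpha\le1,\qquad \eta\le\lambda\le\min\{r,\alpha,1/(2\zeta)\}.
\]

\begin{algorithm}[t]
\caption{Exponential Weights with Tilted Probes ($L=D=1$)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} net $U$ and parameters $\eta,\lambda,p,r$. Set $S_1(u)=0$ for $u\in U$.
\FOR{$t=1$ to $T$}
\STATE Let $x$ minimize $Z_t(\cdot):=\sum_{u\in U}\exp\big(\lambda[h_u(\cdot)/\eta-S_t(u)]\big)$ over $\M$.
\STATE Let $\pi(u)=\exp\big(\lambda[h_u(x)/\eta-S_t(u)]\big)/Z_t(x)$.
\STATE Put $a_u=\Log_xu$, $A_u=A_u(x)$, $A=\E_\pi A_u$ and $\Sigma=\E_\pi[a_u\otimes a_u]$.
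\STATE Choose one of the following three actions at random.
\STATE \emph{Learn} (probability $1-2p$): play $x_t=x$ and observe $g$. Set
\[
\xi=(I-A^{-1})g,\qquad v=-\lambda A^{-1}\Sigma\xi,\qquad \ell_t(u)=\ip{g}{a_u-(A_u-I)v}.
\]
\STATE \emph{Probe} (probability $p$): draw $e$ uniformly from $\mathcal E=\{\pm e_1,\dots,\pm e_m\}$, where $(e_j)$ is an orthonormal basis of $T_x\M$. Let $\pi^e(u)=(1+r\ip e{a_u})\pi(u)$. Play $x_t=y_e:=b(\pi^e)$ and observe $g_e$. Set
\[
\ell_t(u)=2(1+r\ip e{a_u})\ip{g_e}{\Log_{y_e}u}.
\]
\STATE \emph{Idle} (probability $p$): play $x_t=x$ and set $\ell_t(u)=0$.
\STATE $S_{t+1}=S_t+\ell_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The function $Z_t$ is strictly g-convex and coercive, and its optimality condition reads $\E_\pi a_u=0$. Consequently $x=b(\pi)$ and each $\pi^e$ is a probability measure. By Lemma~\ref{lem:mean}, every played point lies in $\X$. No minimization in the algorithm involves the loss function.

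A learning round linearizes the loss as though $g$ had been observed at $\Exp_xv$, and Lemma~\ref{lem:move} charges a Bregman divergence for doing so. A probe is counted twice in the surrogate loss $\ell_t$, and an idle round is not counted. The learner is thus credited with the difference between the loss at the probes and the loss at their center. We will show that this credit covers the charge.

For $u\in U$, we split the regret against $u$ as
\begin{equation}\label{eq:decomp}
\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)
=\underbrace{\sum_{t=1}^T\big(f_t(x_t)-f_t(u)+\ell_t(u)\big)}_{\text{(I): surrogate error}}
+\underbrace{\big(-S_{T+1}(u)\big)}_{\text{(II): surrogate regret}}.
\end{equation}

In the next two subsections we fix a round $t$ and write $f=f_t$. Let $\E_t$ denote expectation conditional on the past, and $\E_e$ the uniform average over $\mathcal E$. Let $g$ be the oracle's answer at $x$, whether or not it is observed, and define $\xi$ and $v$ as in the learning step. These vectors are determined by the past. Put
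\begin{equation}\label{eq:sdelta}
s:=\ip{\xi}{\Sigma\xi}^{1/2},\qquad
\delta:=\frac{\Lambda\lambda r}{\alpha}=\frac{\Lambda pr^2}{2m}.
\end{equation}
Since $A\succeq I$ and $\operatorname{tr}\Sigma\le1$, we have $\|\xi\|\le1$ and $\|v\|\le\lambda s\le\lambda$. The quantity $\delta$ absorbs all higher-order errors; note that $\Lambda\lambda^2\le\delta$.

\subsection{Surrogate Error}

We first locate the probes. Let $v_e:=\Log_xy_e$ and $\tau_e:=\ip{e}{\Sigma e}^{1/2}$, so that $\sum_{e\in\mathcal E}\tau_e^2\le2$ and $\E_e\tau_e^2\le1/m$.

\begin{lemma}[Probe locations]\label{lem:probe}
For every $e\in\mathcal E$,
\[
\|v_e\|\le r\tau_e
\qquad\text{and}\qquad
\|v_e-rA^{-1}\Sigma e\|\le C\Lambda r^2\tau_e^2.
\]
\end{lemma}

\begin{proof}
We have $\E_{\pi^e}a_u=r\Sigma e$ and $\|\Sigma e\|\le\tau_e$, so the first bound follows from Lemma~\ref{lem:mean}. Averaging \eqref{eq:second} over $\pi^e$, with $y=y_e$, gives $\|(\E_{\pi^e}A_u)v_e-r\Sigma e\|\le C\Lambda r^2\tau_e^2$. Moreover, $\|\E_{\pi^e}A_u-A\|\le r\zeta\,\E_\pi|\ip e{a_u}|\le r\zeta\tau_e$. Hence $\|Av_e-r\Sigma e\|\le C\Lambda r^2\tau_e^2$, and $\|A^{-1}\|\le1$ gives the second bound.
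\end{proof}

\begin{lemma}[Surrogate error]\label{lem:surrogate}
For every $u\in U$,
\[
\E_t\big[f(x_t)-f(u)+\ell_t(u)\big]\le(1-2p)\tfrac43\sqrt p\,\lambda s+C\delta.
\]
\end{lemma}

\begin{proof}
Let $\bar f:=\E_ef(y_e)$ and $G:=\E_e\Br(y_e)\ge0$.

\emph{Step 1: probing and idling earn $pG$.}
The weights $1+r\ip e{a_u}$ are nonnegative and $\E_ee=0$. In a probing round, the subgradient inequality at $y_e$ therefore gives
\begin{align*}
\E_e\ell_t(u)&\le2\E_e\big[(1+r\ip e{a_u})(f(u)-f(y_e))\big]\\
&=2(f(u)-\bar f)-2r\E_e\big[\ip e{a_u}(f(y_e)-f(x))\big]
\le2(f(u)-\bar f)+\frac{2r^2}{m}.
\end{align*}
The last step uses $|f(y_e)-f(x)|\le r\tau_e$, $\E_e\ip e{a_u}^2\le1/m$ and Cauchy--Schwarz. By Lemma~\ref{lem:probe}, $\|\E_ev_e\|\le C\Lambda r^2/m$, so
\[
\bar f-f(x)=G+\ip g{\E_ev_e}\ge G-C\Lambda r^2/m.
\]
The joint contribution of probing and idling to the expectation is thus at most
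\begin{equation}\label{eq:credit}
p\Big(f(u)-\bar f+\frac{2r^2}{m}\Big)+p\big(f(x)-f(u)\big)\le-pG+C\delta.
\end{equation}

\emph{Step 2: the shift $v$ is close to an average of probes.}
Define $\omega_e:=(\lambda/r)\max\{0,-\ip\xi e\}$. Then
\[
0\le\omega_e\le\frac\lambda r=\frac{p\alpha}{2m},
\qquad
\sum_e\omega_e\,rA^{-1}\Sigma e=v.
\]
Let $\mu$ be the probability measure with mass $\omega_e$ at each $y_e$ and its remaining mass at $x$. Put $y:=b(\mu)\in\X$, $\tilde v:=\Log_xy$ and $z:=\sum_e\omega_ev_e$. Lemmas~\ref{lem:mean} and~\ref{lem:probe} give
\[
\|\tilde v\|\le\|z\|\le\lambda\sum_{j=1}^m|\ip\xi{e_j}|\,\tau_{e_j}\le\lambda,
\qquad
\|z-v\|\le C\Lambda\lambda r=C\alpha\delta.
\]
The support of $\mu$ lies within distance $2r$ of both $x$ and $y$. Averaging \eqref{eq:first} over $\mu$ therefore gives $\|\tilde v-z\|\le\frac43\zeta^2r^2\lambda\le C\alpha\delta$. In particular,
\begin{equation}\label{eq:close}
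\|\tilde v-v\|\le C\alpha\delta.
\end{equation}
Jensen's inequality for $\mu$ now yields
\begin{equation}\label{eq:breg}
\Br(y)\le\sum_e\omega_e\big(f(y_e)-f(x)\big)-\ip g{\tilde v}
=\sum_e\omega_e\Br(y_e)+\ip g{z-\tilde v}
\le p\alpha G+C\alpha\delta.
\end{equation}

\emph{Step 3: learning costs $pG$.}
Since $\|\tilde v\|\le\lambda\le\alpha$, Lemma~\ref{lem:move} applies at $y$. Using \eqref{eq:close}, \eqref{eq:breg}, $\|v\|\le\lambda s$ and $\zeta^2\alpha=\sqrt p$, we obtain
\[
f(u)-f(x)\ge\ip g{\tilde v+\Gamma_y^x\Log_yu}-pG-\tfrac43\sqrt p\,\lambda s-C\delta.
\]
By \eqref{eq:second} and \eqref{eq:close}, the vector $\tilde v+\Gamma_y^x\Log_yu$ differs from $a_u-(A_u-I)v$ by at most $C\Lambda\lambda^2+C\zeta\alpha\delta\le C\delta$ in norm. Hence, in a learning round,
\[
f(x)-f(u)+\ell_t(u)\le pG+\tfrac43\sqrt p\,\lambda s+C\delta.
\]
Multiply this by $1-2p$ and add \eqref{eq:credit}. The terms containing $G$ sum to $-2p^2G\le0$, and the lemma follows.
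\end{proof}

\subsection{Surrogate Regret}

Define the potential $\Phi_t:=\lambda^{-1}\log\min_{\M}Z_t$. Using $h_u\ge0$, and evaluating $Z_1$ at the circumcenter of $\X$, we find
\begin{equation}\label{eq:ends}
\text{(II)}\le\Phi_{T+1},
\qquad
\Phi_1\le\frac{R^2}{2\eta}+\frac H\lambda.
\end{equation}

\begin{lemma}[Growth of the potential]\label{lem:potential}
We have
\[
\E_t[\Phi_{t+1}-\Phi_t]\le\frac\eta2-(1-2p)\frac{\lambda s^2}{2}+8p\lambda+C\delta.
\]
\end{lemma}

\begin{proof}
For any $x'\in\M$, the definition of $\pi$ gives
\begin{equation}\label{eq:trial}
\Phi_{t+1}-\Phi_t\le\frac1\lambda\log\E_\pi\exp\Big(-\lambda\ell_t(u)+\frac\lambda\eta\big(h_u(x')-h_u(x)\big)\Big).
\end{equation}
An idle round leaves the potential unchanged. In a probing round, take $x'=x$. Because $y_e=b(\pi^e)$, we have $\E_\pi\ell_t(u)=2\ip{g_e}{\E_{\pi^e}\Log_{y_e}u}=0$. Since $|\ell_t|\le4$, Hoeffding's lemma bounds \eqref{eq:trial} by $8\lambda$.

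In a learning round, let $q:=A^{-1}g$, so that $\|q\|\le1$ and $g-q=\xi$. Take $x'=\Exp_x(-\eta q)$. By \eqref{eq:third}, the exponent in \eqref{eq:trial} is at most $Y_1+Y_2+C\Lambda\lambda^3$, where
\[
Y_1:=-\lambda\ip\xi{a_u},
\qquad
Y_2:=\lambda\ip g{(A_u-I)v}+\frac{\lambda\eta}{2}\ip q{A_uq}.
\]
Here $|Y_1|\le\lambda\le\frac12$ and $|Y_2|\le2\zeta\lambda^2\le\lambda$. Also $\E_\pi Y_1=0$ and $\E_\pi Y_1^2=\lambda^2s^2$. The choice of $v$ gives
\[
\ip g{(A-I)v}=-\lambda\ip{(I-A^{-1})g}{\Sigma\xi}=-\lambda s^2,
\]
and $\ip q{Aq}=\ip g{A^{-1}g}\le1$. Thus $\E_\pi Y_2\le-\lambda^2s^2+\lambda\eta/2$. From $\exp(a)\le1+a+a^2/2+|a|^3$ for $|a|\le1$, we conclude that
\[
\log\E_\pi\exp(Y_1+Y_2)\le\E_\pi Y_2+\tfrac12\E_\pi Y_1^2+C\zeta\lambda^3
\le\frac{\lambda\eta}{2}-\frac{\lambda^2s^2}{2}+C\zeta\lambda^3.
\]
The increment in a learning round is therefore at most $\eta/2-\lambda s^2/2+C\delta$. Averaging over the three actions proves the lemma.
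\end{proof}

\subsection{Main Results}\label{sec:main}

We return to general $L$ and $D$. The additive term in our bounds is governed by
\[
P:=\Lambda m\zeta^4H^4=(\zeta^3+\kappa'D^3)\,m^5\zeta^4\big(2\zeta+\log(3T)\big)^4.
\]

\begin{theorem}[Regret for g-convex losses]\label{thm:main}
Let $n=1$ and let Assumptions~\ref{as:geo} and~\ref{as:loss} hold. For every $T\ge1$ and $\varepsilon\in(0,1]$, the learner with parameters \eqref{eq:params} satisfies
\begin{equation}\label{eq:main}
\E\Reg(T)\le L(R+10\varepsilon D)\sqrt T+\frac{C\,LD\,P}{\varepsilon^6}.
\end{equation}
\end{theorem}

\begin{proof}
Take $L=D=1$, and note that $r=2m\zeta^2H^{5/2}/(\varepsilon^4\sqrt T)$.

Suppose first that $r\le1$. Since $\frac43\sqrt p\,s-\frac12s^2\le p$ for all $s$, Lemmas~\ref{lem:surrogate} and~\ref{lem:potential} give
\[
\E_t\big[f_t(x_t)-f_t(u)+\ell_t(u)+\Phi_{t+1}-\Phi_t\big]\le\frac\eta2+9p\lambda+C\delta
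\qquad(u\in U).
\]
Choose $u\in U$ within distance $1/T$ of $x^*$. Summing over $t$ and using \eqref{eq:decomp} and \eqref{eq:ends}, we get
\[
\E\Reg(T)\le1+\frac{R^2}{2\eta}+\frac{\eta T}{2}+\frac H\lambda+9p\lambda T+C\delta T.
\]
By \eqref{eq:params}, the two terms in $\eta$ sum to $R\sqrt T$, and $H/\lambda=p\lambda T=\varepsilon\sqrt T$. Finally, $\delta T=2\Lambda m\zeta^4\lambda^2T/p^2=2P/\varepsilon^6$.

Suppose now that $r>1$. The bound $\|A_u\|\le2\zeta$ on $\X^+$ shows that a gradient step of size $\theta\le1$ satisfies
\begin{equation}\label{eq:classical}
h_u(\Exp_x(-\theta g))\le h_u(x)+\theta\big(f(u)-f(x)\big)+\zeta\theta^2\|g\|^2
\qquad(x,u\in\X).
\end{equation}
Projection onto $\X$ does not increase $h_u$. With $\theta=1/\sqrt{2\zeta T}$, telescoping gives $\Reg(T)\le\sqrt{2\zeta T}$. Since $r>1$, this is at most $3m\zeta^{5/2}H^{5/2}/\varepsilon^4\le3P/\varepsilon^6$.
\end{proof}

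\begin{remark}[The leading constant]
Taking $\varepsilon=T^{-1/14}$ gives $\E\Reg(T)\le LR\sqrt T+O(T^{3/7}\log^4T)$ on any fixed domain. No smaller dimension-free leading constant is possible. Indeed, on a Euclidean ball of radius $R$, take independent linear losses with gradients uniform on the sphere of radius $L$. Their sum $Q$ satisfies $\E\|Q\|^2=L^2T$ and $\E\|Q\|^4\le(1+2/m)L^4T^2$. By H\"older's inequality, every learner has expected regret $R\,\E\|Q\|\ge LR\sqrt{T/(1+2/m)}$.
\end{remark}

The result extends to networks because g-convexity is preserved under averaging. We combine blocking, as in \cite{wan,hu}, with the interleaving technique for delayed feedback from \cite{weinberger}.

\begin{theorem}[Regret over a network]\label{thm:network}
Let $n\ge2$, let Assumptions~\ref{as:geo}--\ref{as:net} hold, and let $\Delta$ be the diameter of the graph. There is a randomized protocol, in which each message is one point or one tangent vector, such that
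\[
\E\Reg(T)\le22LD\sqrt{\Delta T}+C\,LD\,\Delta P.
\]
Moreover, $\Delta\le1+\log(2n)/\sqrt\rho$, so the leading term is $O(LD\rho^{-1/4}\sqrt{T\log(2n)})$.
\end{theorem}

\begin{proof}
Fix a rooted spanning tree of depth at most $\Delta$, and let $N:=\lceil T/(4\Delta)\rceil$. Divide time into blocks $I_0,\dots,I_{2N}$ of $2\Delta$ rounds each, with zero losses after round $T$. The root runs two copies of the learner of Theorem~\ref{thm:main}, with $\varepsilon=1$ and horizon $N$. One copy produces the points $z_k$ for odd $k$, and the other for even $k\ge2$.

In $I_0$ the agents play arbitrary points of $\X$. In $I_k$ with $k\ge1$, every agent plays $z_k$ and sums its subgradients, which all lie in $T_{z_k}\M$. During the first $\Delta$ exchanges of $I_{k+1}$, these sums are added along the tree. The root thus obtains a subgradient at $z_k$ of
\[
F_k:=\frac1{2\Delta}\sum_{t\in I_k}f_t.
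\]
It passes this vector to the corresponding copy, receives $z_{k+2}$, and broadcasts that point during the last $\Delta$ exchanges of $I_{k+1}$. The points $z_1$ and $z_2$ need no feedback and are broadcast in $I_0$ and $I_1$.

The losses $F_k$, with their averaged oracles, satisfy Assumption~\ref{as:loss}. Therefore
\[
\E\Reg(T)\le2\Delta LD+2\cdot2\Delta\cdot LD\big(11\sqrt N+CP\big),
\]
and $\sqrt N\le1+\sqrt{T/(4\Delta)}$ gives the first claim.

The diameter bound follows from the argument of \cite{chung}. If $\sigma=0$, the graph is complete. Otherwise, let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. The matrix $\mathsf T_k(W/\sigma)/\mathsf T_k(1/\sigma)$ is within $2\exp(-k\sqrt\rho)$ of $\frac1n\mathbf 1\mathbf 1^\top$ in operator norm. For $k>\log(2n)/\sqrt\rho$, all its entries are positive, which forces $\Delta\le k$.
\end{proof}

In our normalization, the Euclidean worst-case lower bound of \cite{wan} is $\Omega(LD\rho^{-1/4}\sqrt T)$. The leading term above matches it up to a factor $\sqrt{\log(2n)}$.

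For smooth losses, the Bregman divergence in Lemma~\ref{lem:move} is quadratic in the step size, and probing is unnecessary. Recall the algorithm D-ROGD of \cite{cai}. From a common initial point in $\X$, it iterates
\[
z_{i,t}=\Exp_{x_{i,t}}\big(-\eta\nabla f_{i,t}(x_{i,t})\big),
\qquad
x_{i,t+1}=\argmin_{x}\sum_{j=1}^nw_{ij}\,d^2\big(x,\mathcal P_\X(z_{j,t})\big),
\]
where $\mathcal P_\X$ is the metric projection onto $\X$.

\begin{theorem}[Regret for smooth g-convex losses]\label{thm:smooth}
Let Assumptions~\ref{as:geo}--\ref{as:net} hold. Suppose that each $f_{i,t}$ is g-convex with $\beta$-Lipschitz gradient on $\X^+$, and that its oracle returns the gradient. Let $\nu:=(1+3\sigma)/(1-\sigma)$. Then D-ROGD with $\eta=D/(L\sqrt{\nu T})$ satisfies, for every $\varepsilon\in(0,1]$,
\[
\Reg(T)\le\Big(\sqrt\nu+\frac43\varepsilon\Big)LD\sqrt T+\frac{\zeta^2}{\varepsilon}\big(\beta D^2+\zeta LD\big).
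\]
\end{theorem}

\begin{proof}
Write $f=f_{i,t}$, $x=x_{i,t}$, $g=\nabla f(x)$, $z=z_{i,t}$ and $u=x^*$. Since $\eta L\le D$, we have $z\in\X^+$. We claim that
\begin{equation}\label{eq:onestep}
f(x)-f(u)\le\frac{h_u(x)-h_u(z)}{\eta}+\Big(\frac12+\frac43\varepsilon\Big)\eta L^2+\frac{\zeta^2\eta^2L^2}{\varepsilon}\Big(\beta+\frac{\zeta L}{D}\Big).
\end{equation}
Set $\alpha:=\varepsilon/\zeta^2$. If $\eta L>\alpha D$, the claim follows from \eqref{eq:classical}, because $\zeta\eta L^2\le\zeta^3\eta^2L^3/(\varepsilon D)$.

If $\eta L\le\alpha D$, apply Lemma~\ref{lem:move} with $y=z$ and $v=-\eta g$. Smoothness gives $\Br(z)\le\beta\eta^2L^2/2$. Since $\Gamma_z^x\Log_zx=\eta g$, the $1$-strong g-convexity of $h_u$ gives
\[
\eta\ip g{\Gamma_z^x\Log_zu}\ge h_u(z)-h_u(x)+\tfrac12\eta^2\|g\|^2.
\]
Substituting both bounds into \eqref{eq:move} proves \eqref{eq:onestep}.

Nonexpansiveness of $\mathcal P_\X$, Lemma~\ref{lem:mean} and double stochasticity imply $\sum_ih_u(x_{i,t+1})\le\sum_ih_u(z_{i,t})$. After averaging over $i$, the first term of \eqref{eq:onestep} therefore telescopes to at most $D^2/(2\eta)$.

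It remains to pass from local to global losses. Let $\bar x_t$ be the Fr\'echet mean of the agents' iterates. The network-error lemma of \cite{cai} states that
\[
\frac1n\sum_{t=1}^T\sum_{i=1}^nd(x_{i,t},\bar x_t)\le\frac{\sigma\eta LT}{1-\sigma},
\]
and its proof uses the losses only through the bound $L$ on the gradients. Comparing $f_t(x_{i,t})$ and $f_{i,t}(x_{i,t})$ with the values at $\bar x_t$, we get
\[
\frac1n\sum_{t=1}^T\sum_{i=1}^n\big(f_t(x_{i,t})-f_{i,t}(x_{i,t})\big)\le\frac{2\sigma\eta L^2T}{1-\sigma}.
\]
Add this to the sum of \eqref{eq:onestep}. Since $\frac12+\frac{2\sigma}{1-\sigma}=\frac\nu2$ and $\nu\ge1$, the stated step size gives the result.
\end{proof}

\begin{remark}[Scope]
The step size in Theorem~\ref{thm:smooth} depends on neither $\kappa$ nor $\beta$, and the bound involves neither $m$ nor $\kappa'$. Theorems~\ref{thm:main} and~\ref{thm:network} require no smoothness, but their algorithm stores up to $e^H$ weights. The polynomial $P$ is also large, of order $m^5\zeta^{11}$ up to logarithms on symmetric spaces. These two theorems improve on $\sqrt{\zeta T}$ only beyond a polynomial horizon.
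\end{remark}

\section{Lower Bounds}

We now show that Theorem~\ref{thm:main} needs both its randomization and a curvature-dependent additive term.

\begin{theorem}\label{thm:lower}
Let $n=1$, and let $\X$ be a ball of diameter $D\ge2$ in the hyperbolic plane of curvature $-1$, so that $D\le\zeta\le\frac32D$. Let $T\ge1$.
\begin{enumerate}
\item[(i)] For every deterministic learner, even one that also observes $f_t(x_t)$, there are $L$-Lipschitz g-convex losses, differentiable at the played points, with
\[
\Reg(T)\ge cLD\min\{T,\sqrt{\zeta T}\}.
\]
\item[(ii)] For every randomized learner with subgradient feedback, there are smooth losses satisfying Assumption~\ref{as:loss} with
\[
\E\Reg(T)\ge cLD\min\{T,\zeta/\log\zeta\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u$ be uniform on $\X$, whose radius is $R=D/2$. The logarithm of the ratio between the areas of balls of radii $R$ and $R/4$ is
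\[
K:=2\log\frac{\sinh(R/2)}{\sinh(R/8)}=2\log\big(4\cosh(R/8)\cosh(R/4)\big)\ge\max\{\log16,\zeta/4\}.
\]
If a random point $\hat x$ has mutual information at most $K/4$ with $u$, Fano's inequality gives $\mathbb P(d(\hat x,u)\le R/4)\le(K/4+\log2)/K\le1/2$. In that case
\begin{equation}\label{eq:fano}
\E\,d^2(\hat x,u)\ge D^2/128.
\end{equation}

(i) By scaling the losses, assume $L=2$. We first generate the feedback, and then construct losses that explain it. Let $\theta:=\min\{1,\sqrt{K/(4T)}\}$. When the learner plays $x_t$, report the value $0$ and a vector $g_t$ whose two coordinates in an orthonormal basis are conditionally independent signs with
\[
\E[g_t\mid u,\text{past}]=-\frac\theta D\Log_{x_t}u.
\]
A sign with mean $a$ has Kullback--Leibler divergence at most $a^2$ from a fair sign. Each round therefore carries at most $\theta^2$ nats about $u$, and \eqref{eq:fano} applies to every $x_t$. It follows that
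\[
-\E\sum_{t=1}^T\ip{g_t}{\Log_{x_t}u}=\frac\theta D\sum_{t=1}^T\E\,d^2(x_t,u)\ge\frac{\theta DT}{128}.
\]
Fix an outcome for which $-\sum_t\ip{g_t}{\Log_{x_t}u}\ge\theta DT/128$ and $u\ne x_t$ for all $t$.

We realize this feedback by a variant of \cite[Proposition~35]{cb23}. Let $\gamma$ be the geodesic line through $x_t$ and $u$, and split $g_t=g^\parallel+g^\perp$ along and across it. Let $q:=\Exp_{x_t}(-Dg^\parallel/\|g^\parallel\|)$. For $a>0$, let $\gamma_a$ be the geodesic line through $\Exp_{x_t}(-ag^\perp/\|g^\perp\|)$ that is perpendicular to the segment joining this point to $x_t$. Define
\[
f_t(y):=\|g^\parallel\|\big(d(y,q)-D\big)+\|g^\perp\|\big(d(y,\gamma_a)-a\big),
\]
omitting any term whose coefficient vanishes. This function is g-convex, and it is $2$-Lipschitz because $\|g_t\|=\sqrt2$. It is differentiable at $x_t$, with value $0$ and gradient $g_t$. Moreover, $f_t(u)\to\ip{g_t}{\Log_{x_t}u}$ as $a\to0$.

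On these losses, the deterministic learner reproduces $x_1,\dots,x_T$. For small $a$, its regret is at least $\theta DT/256$, which proves (i).

(ii) We hide $u$ behind small bumps, in the spirit of \cite{cb22}. Let $\mathcal Z$ be a maximal $1$-separated subset of the plane. Let $\chi$ be a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With independent vectors $\vartheta_z$, uniform in the unit discs of the tangent spaces, set
\[
\psi(y):=c_0\sum_{z\in\mathcal Z}\chi(d(y,z))\ip{\vartheta_z}{\Log_zy}.
\]
Boundedly many terms are nonzero at any point, and the plane is homogeneous. Hence an absolute constant $c_0>0$ ensures $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|\le1$ everywhere.

For a fixed $y$, we have $\E\psi(y)=0$, and there is a $z\in\mathcal Z$ with $d(y,z)\le1$. Given the other vectors, $\nabla\psi(y)$ is an affine image of $\vartheta_z$ with singular values at least $c_0/\sinh1$. Its density is therefore bounded by an absolute constant.

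Let $f_t:=\frac L{2D}(h_u+\psi_t)$, with independent copies $\psi_t$ of $\psi$. These losses are g-convex, and their gradients have norm at most $L$ on $\X$. The rescaled feedback $\nabla(h_u+\psi_t)(x_t)$ lies in a disc of radius $D+1$. Given $u$, the past and the learner's random seed, it has bounded density. Comparing differential entropies shows that each round carries at most $C\log D$ nats about $u$.

Thus \eqref{eq:fano} applies to $x_t$ for all $t\le t_0:=\min\{T,1+\lfloor K/(4C\log D)\rfloor\}$. In these rounds $\psi_t$ is independent of $(x_t,u)$, so
\[
\E[f_t(x_t)-f_t(u)]=\frac L{4D}\E\,d^2(x_t,u)\ge\frac{LD}{512}.
\]
Replace the losses after round $t_0$ by zero. Some realization of the loss sequence then has expected regret at least $LDt_0/512$, which proves (ii).
\end{proof}

\section{Conclusions}

With one subgradient per round, curvature multiplies the worst-case regret of every deterministic learner. For a randomized learner it enters only through an additive term that is polylogarithmic in the horizon. The leading term is then Euclidean on every Hadamard manifold and for all Lipschitz g-convex losses, with nearly optimal dependence on the network. When the losses are smooth, distributed gradient descent already has a curvature-independent leading term.

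Three questions remain open. The first is whether the nonsmooth bound can be attained in polynomial time. The second is the true order of the additive term, which in the hyperbolic plane lies between $\zeta/\log\zeta$ and $\zeta^{11}$, up to powers of $\log T$. The third is whether the dependence of that term on $\nabla\Rm$ can be removed.

\end{document}
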